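\documentclass[a4paper, 12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{breakcites}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{cited}{Theorem}

\newcommand{\E}[1]{\mathbb{E}[#1]}
\renewcommand{\Pr}[1]{\mathbb{P}[#1]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Importance Sampling Beyond Winsorization]{Importance Sampling Beyond Winsorization: the Optimal Exponent is a Harmonic Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When importance sampling weights have tail index $\alpha<2$, winsorizing them, even at a level chosen by an oracle, leaves a mean squared error of at least $n^{-(2-2/\alpha)-o(1)}$. This paper determines how much more can be extracted from the same sample. A single estimator without tuning parameters is shown to have mean squared error at most $n^{-\omega+o(1)}$. Here $\omega$ is the probability that Brownian motion on the Riemann surface of the Mellin transform of the weights reaches the strip where tempered weights have finite variance. For weights bounded away from zero, no estimator has a larger exponent over the distributions sharing that surface. The exponent beats that of winsorization as soon as the transform continues across one point of its line of convergence. It equals one for Gaussian targets and proposals and for integrands with analytic singularities, in any dimension, so in these problems infinite variance costs only a subpolynomial factor.
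\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

Let $p$ be a target density on a space $\mathcal{X}$, let $f$ be integrable under $p$, and let $X_1,\ldots,X_n$ be independent draws from a proposal density $q$ that is positive wherever $fp\neq 0$. The terms $Y_i=f(X_i)p(X_i)/q(X_i)$ have mean $\theta=\int fp$. The importance sampling estimator of $\theta$ and its winsorization at level $M$ are
\begin{equation*}
\hat{\theta}_n=\frac{1}{n}\sum_{i=1}^n Y_i, \qquad \hat{\theta}_n^M=\frac{1}{n}\sum_{i=1}^n [Y_i]_M, \qquad [y]_M=\max(-M,\min(y,M)).
\end{equation*}
Winsorizing is the standard remedy when the $Y_i$ have infinite variance (see \cite{ionides}). In \cite{orenstein}, the Balancing Principle is used to choose $M$ from the data almost as well as an oracle would.

The oracle itself, however, is slow. Suppose $Y_1\geq 0$ has a regularly varying tail of index $\alpha\in(1,2)$. Then $n(\hat\theta_n-\theta)/a_n$ converges to a stable law supported on all of $\R$, where $a_n=n^{1/\alpha+o(1)}$. Since $\hat\theta_n^M\leq\hat\theta_n$ for every $M$, with probability bounded away from zero all the winsorized estimators fall short of $\theta$ by at least $a_n/n$. Hence
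\begin{equation} \label{eq:oracle}
\mathbb{E}\Big[\inf_{M\geq 0}(\hat\theta_n^M-\theta)^2\Big]\geq n^{-(2-2/\alpha)-o(1)}.
\end{equation}
For example, if $f(x)=x$ and $p$ and $q$ are exponential densities with means $5$ and $1$, then $\alpha=5/4$, and the exponent in (\ref{eq:oracle}) is $2/5$ instead of the usual $1$.

It is natural to ask whether another use of the same sample can do better, and by how much. If nothing is known beyond moments or divergences, the rate (\ref{eq:oracle}) cannot be improved (see \cite{devroye}, and \cite{chatterjee}, \cite{dang}, \cite{block} and \cite{vanparys} for related sharp results). Other methods prescribe the form of the tail. They fit a Pareto law to the largest terms (\cite{peng}, \cite{vehtari}), add a second-order correction (\cite{brahimi}), or fit an expansion with known exponents (\cite{lopez}). This paper gives an estimator that uses no model for the tail, and identifies the quantity that governs the best rate.

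To state the result, write each term as $Y_i=F_iW_i$ with $W_i>0$, where the pairs $(F_i,W_i)$ are observed independent copies of a pair $(F,W)$. Natural choices are $F=f(X)$ and $W=p(X)/q(X)$, or $W=\max(1,|Y|)$ and $F=Y/W$. The only standing assumption is that, for some $\alpha\in(1,2]$,
\begin{equation} \label{eq:moments}
\E{W^a}<\infty \ \text{ for all } 0<a<\alpha, \qquad \E{|F|^k}<\infty \ \text{ for all } k>0.
\end{equation}
By H\"older's inequality, the Mellin transform
\begin{equation*}
Z(z)=\E{FW^z}
\end{equation*}
is holomorphic on the strip $S=\{0<\Re z<\alpha\}$, and $Z(1)=\theta$. On the narrower strip $S_0=\{0<\Re z<\alpha/2\}$ the tempered terms $FW^z$ have finite variance, so $Z(z)$ is easy to estimate there.

Now run a planar Brownian motion from the point $1$, and continue $Z$ analytically along its path for as long as this is possible. The path may leave $S$, where the expectation need no longer converge, and it may wind around branch points. Let $\omega$ be the probability that the path at some time enters $S_0$ while carrying the original branch of $Z$.

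\begin{theorem} \label{thm:intro}
There is an estimator $T_n$, computed from $\{(F_i,W_i)\}_{i=1}^n$ without knowledge of their law or of $\alpha$, such that the following holds under (\ref{eq:moments}).
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\begin{equation*}
\E{(T_n-\theta)^2}\leq n^{-\omega+o(1)}.
\end{equation*}
\item[(ii)] The exponent satisfies $\omega\geq 2-2/\alpha$. For $\alpha<2$, the inequality is strict if and only if $Z$ extends analytically across at least one point of the line $\Re z=\alpha$.
\item[(iii)] Suppose $W$ is bounded away from zero, and let $R$ be the Riemann surface of $Z$. For every sequence of estimators there is a law satisfying (\ref{eq:moments}), whose transform continues meromorphically to $R$, under which the mean squared error is at least $n^{-\omega-o(1)}$ along a subsequence.
\end{enumerate}
\end{theorem}

Intuitively, the exponent $2-2/\alpha$ of winsorization is a gambler's ruin probability: it is the chance that the path reaches $\Re z=\alpha/2$ before $\Re z=\alpha$. The theorem says that paths which cross the second line and later come back also count. In many problems almost every path comes back. Section \ref{sec:examples} shows that $\omega=1$ in all four synthetic examples of \cite{orenstein}, including the exponential one above, however close $\alpha$ is to $1$. The same is true for Gaussian targets and proposals, and for integrands built from powers of real-analytic functions. For Bayesian logistic regression with a Gaussian proposal, $\omega\geq\frac{2}{\pi}\arccos(\frac{2}{\alpha}-1)$.

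Several known ideas enter the proof. The basic estimator is a sample version of the formula of Carleman, Goluzin and Krylov (see \cite{aizenberg}). Harmonic measure is the classical measure of stability for analytic continuation (see \cite{trefethen}), and \cite{brown} obtain an arcsine exponent for completely monotone functions that is a deterministic relative of the arccosine above. Riemann surfaces are used to extrapolate power series in \cite{costin}, and the three-lines theorem is used to find minimax rates in \cite{polyanskiy}. The selection rule combines the method of \cite{lepskii}, in the interval form of \cite{goldenshluger}, with the eventual rejection of countably many hypotheses, as in \cite{cover} and \cite{dembo}. What appears to be new is the identification of $\omega$ as the exponent for estimating a heavy-tailed mean, with one estimator attaining it for all laws and a matching lower bound.

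\section{Theoretical Results} \label{sec:theory}

The starting point is that winsorization is already a form of analytic continuation. By the residue theorem, for $w,M>0$ and $0<\sigma<1$,
\begin{equation*}
\min(w,M)=\frac{1}{2\pi i}\int_{\Re z=\sigma} w^z\,\frac{M^{1-z}}{z(1-z)}\,dz.
\end{equation*}
Thus a winsorized estimator averages tempered estimators along a line, against a factor $M^{1-z}$ that is large on that line, equals one at $z=1$, and is small on the far side of $S$. The factor is suited to a strip. The first proposition builds the analogous estimator for other shapes.

An \emph{analytic disc} is a continuous map on the closed unit disc that is holomorphic in its interior. Let $m$ be the uniform probability measure on the unit circle $\T$. Take a complex-valued analytic disc $\varphi$, and a finite union of closed arcs $A\subset\T$ with $\gamma=m(A)\in(0,1)$. For $t\geq1$ and $w>0$, define
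\begin{equation} \label{eq:psi}
H(\zeta)=\int_A\frac{\eta+\zeta}{\eta-\zeta}\,dm(\eta)-\gamma, \qquad \psi_t(w)=\Re\int_A w^{\varphi(\zeta)}\,t^{H(\zeta)}\,dm(\zeta),
\end{equation}
where $H$ is defined for $|\zeta|<1$ and its boundary values are used in the second integral.

\begin{proposition} \label{prop:disc}
Assume (\ref{eq:moments}) and $\varphi(A)\subset S_0$. Suppose there is a complex-valued analytic disc $G$ with $G(0)=\theta$ and $G=Z\circ\varphi$ on $A$. Let $\sigma=\max_A\Re\varphi$ and $V=\E{F^2\max(1,W)^{2\sigma}}$. Then $V<\infty$ and, for all $t\geq 1$,
\begin{equation} \label{eq:biasvar}
|\E{F\psi_t(W)}-\theta|\leq\|G\|_\infty\,t^{-\gamma}, \qquad \E{F^2\psi_t(W)^2}\leq V\,t^{2-2\gamma}.
\end{equation}
In particular, for every $n\geq1$,
\begin{equation} \label{eq:finite}
\mathbb{E}\bigg[\Big(\frac1n\sum_{i=1}^nF_i\psi_{\sqrt n}(W_i)-\theta\Big)^2\bigg]\leq(\|G\|_\infty^2+V)\,n^{-\gamma}.
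\end{equation}
\end{proposition}

\begin{proof}
Since $2\sigma<\alpha$, H\"older's inequality gives $V<\infty$. The function $H$ is holomorphic, $H(0)=0$, and $\Re H$ is the Poisson integral of $\mathbf{1}_A-\gamma$. So $t^H$ is bounded and holomorphic, and its boundary values have modulus $t^{1-\gamma}$ almost everywhere on $A$ and $t^{-\gamma}$ almost everywhere off $A$. It follows that $|\psi_t(w)|\leq t^{1-\gamma}\max(1,w)^\sigma$, which gives the second bound in (\ref{eq:biasvar}).

By the mean value property of the bounded holomorphic function $Gt^H$,
\begin{equation*}
\theta=\int_A(Z\circ\varphi)\,t^H\,dm+\int_{\T\setminus A}G\,t^H\,dm.
\end{equation*}
By Fubini's theorem, the real part of the first integral is $\E{F\psi_t(W)}$. The second integral has modulus at most $\|G\|_\infty t^{-\gamma}$. This proves the first bound. Adding the squared bias and the variance at $t=\sqrt n$ yields (\ref{eq:finite}).
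\end{proof}

The rate is therefore the fraction of the circle that can be placed in $S_0$. To see how large this fraction can be, some terminology is needed. A \emph{surface} is a connected Riemann surface $R$ with a locally biholomorphic map $\xi:R\to\C$ and a distinguished open subset that $\xi$ maps bijectively onto $S$. This subset is identified with $S$, so $1\in R$ and $S_0\subset R$. The transform $Z$ \emph{continues to} $R$ if it is the restriction to $S$ of a meromorphic function on $R$. The basic example is the Riemann surface of $Z$, whose points are the germs obtained from $Z$ by analytic continuation along paths.

For $x\in R$, start a planar Brownian motion at $\xi(x)$ and lift it to $R$ from $x$, for as long as the lift exists. Let $h(x)$ be the probability that the lift hits $S_0$, and set
\begin{equation*}
\omega(R)=h(1).
\end{equation*}
For the Riemann surface of $Z$, this is the number $\omega$ of Theorem \ref{thm:intro}. By standard potential theory (see \cite{doob}), $h$ is the smallest superharmonic function on $R$ that majorizes the indicator of the open set $S_0$.

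Call a pair $(\varphi,A)$ as in (\ref{eq:psi}) \emph{rational} if $\varphi$ is a polynomial with coefficients in $\mathbb{Q}+i\mathbb{Q}$ and the endpoints of the arcs in $A$ are roots of unity. There are countably many rational pairs.

\begin{proposition} \label{prop:exist}
Suppose $Z$ continues to a surface $R$, and let $0<\gamma_0<\omega(R)$. Then some rational pair $(\varphi,A)$ with $m(A)>\gamma_0$ satisfies the hypotheses of Proposition \ref{prop:disc}.
\end{proposition}

\begin{proof}
The poles of $Z$ form a closed countable subset of $R\setminus S$, which Brownian motion almost surely avoids. Deleting them does not change $\omega(R)$, so assume $Z$ is holomorphic on $R$. The following theorem of Poletsky and Rosay is needed in dimension one (see \cite{rosay} and \cite[Theorem 1.1]{drinovec}).

\begin{cited}[Poletsky--Rosay]
Let $u$ be a bounded upper semicontinuous function on a connected Riemann surface $R$. Then the largest subharmonic minorant of $u$ is $x\mapsto\inf_g\int_\T u\circ g\,dm$, where $g$ ranges over the analytic discs in $R$ with $g(0)=x$.
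\end{cited}

For $u=-\mathbf{1}_{S_0}$, this minorant is $-h$. Hence there is an analytic disc $g$ in $R$ with $g(0)=1$ such that the relatively open set $\T\cap g^{-1}(S_0)$ has measure greater than $\gamma_0$. Inside this set, choose a finite union $A$ of closed arcs with endpoints at roots of unity and $\gamma_0<m(A)<1$.

By compactness, there is $r>0$ such that every point $x$ in the image of $g$ has a neighborhood $U_x$ that $\xi$ maps biholomorphically onto the disc of radius $2r$ about $\xi(x)$, with $U_x\subset S_0$ when $x\in g(A)$. Polynomials are uniformly dense among complex-valued analytic discs. So there is a polynomial $\varphi$ with coefficients in $\mathbb{Q}+i\mathbb{Q}$, $\varphi(0)=1$ and $\|\varphi-\xi\circ g\|_\infty<r$. Let $\tilde\varphi(\zeta)$ be the point of $U_{g(\zeta)}$ lying over $\varphi(\zeta)$.

For $\zeta'$ near $\zeta$, the inverses of $\xi$ on $U_{g(\zeta)}$ and on $U_{g(\zeta')}$ agree at $\xi(g(\zeta'))$, hence on the whole intersection of their domains. Thus $\tilde\varphi$ is locally a fixed inverse of $\xi$ composed with $\varphi$, and is an analytic disc in $R$. Moreover, $\tilde\varphi(0)=1$ and $\tilde\varphi(A)\subset S_0$. Then $\varphi(A)\subset S_0$, and $G=Z\circ\tilde\varphi$ has the required properties.
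\end{proof}

It remains to find a good pair from the data. The usual Balancing Principle does not apply, because the candidates are not ordered and most of them need not even be consistent. Instead, let each candidate claim a bound on its own bias, and accept the claims one at a time unless they contradict those already accepted.

More precisely, for positive integers $j$ and $t$, let $\Psi_{j,t}$ be a function of $(F,W)$ with $|\Psi_{j,t}|\leq M_{j,t}$, and let $b_j(t)\geq0$. None of these depend on $n$. Call $j$ \emph{valid} if $|\E{\Psi_{j,t}}-\theta|\leq b_j(t)$ for all $t$. Denote by $\hat E_{j,t}$ and $\hat\sigma_{j,t}^2$ the mean and variance of $\Psi_{j,t}$ under the empirical distribution, and for $n\geq2$ set
\begin{align}
\hat s_j(t)&=\hat\sigma_{j,t}\frac{\log n}{\sqrt n}+M_{j,t}\frac{(\log n)^2}{n}, \nonumber\\
I_j&=\big\{y\in\R \ : \ |y-\hat E_{j,t}|\leq b_j(t)+\hat s_j(t) \ \text{ for } t=1,\ldots,n\big\}. \label{eq:intervals}
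\end{align}
Let $K_0$ be the closed interval of radius $1/\log n$ around the winsorized estimator $\hat\theta_n^M$ with $M=n^{1/4}$. For $j=1,\ldots,n$, put $K_j=K_{j-1}\cap I_j$ if this is non-empty, and $K_j=K_{j-1}$ otherwise. Finally, let $T_n$ be the midpoint of $K_n$.

\begin{proposition}[Balancing Principle, unordered] \label{prop:balancing}
Suppose $\E{|Y|^{1+\kappa}}<\infty$ for some $\kappa>0$, and let $j$ be valid. For all sufficiently large $n$, with probability at least $1-4n^2e^{-(\log n)^2/6}$,
\begin{equation} \label{eq:balancing}
|T_n-\theta|\leq2\min_{t\leq n}\{b_j(t)+\hat s_j(t)\}.
\end{equation}
\end{proposition}

\begin{proof}
Consider $n$ independent copies of a variable with values in an interval of length $L$, with empirical variance $\hat\sigma^2$. By \cite[Theorem 1]{audibert}, for any $x>0$ their average is within $\hat\sigma\sqrt{2x/n}+3Lx/n$ of its expectation with probability at least $1-3e^{-x}$. Taking $x=(\log n)^2/6$ and a union bound, with probability at least $1-3n^2e^{-(\log n)^2/6}$,
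\begin{equation} \label{eq:good}
|\hat E_{i,t}-\E{\Psi_{i,t}}|\leq\hat s_i(t) \qquad\text{for all } i,t\leq n.
\end{equation}
The center of $K_0$ has bias at most $\E{|Y|^{1+\kappa}}n^{-\kappa/4}$. So, by Hoeffding's inequality, $\Pr{\theta\notin K_0}\leq2\exp(-\sqrt n/(8(\log n)^2))$ for large $n$. It therefore suffices to prove (\ref{eq:balancing}) when $\theta\in K_0$ and (\ref{eq:good}) holds. For $i\leq j$, there are two cases.

(i) If $i$ is valid, then $\theta\in I_i$ by (\ref{eq:good}).

(ii) If $i$ is not valid, there are $t$ and $\epsilon>0$, not depending on $n$, with $|\E{\Psi_{i,t}}-\theta|=b_i(t)+\epsilon$. For $n\geq t$, every point of $I_i$ is within $b_i(t)+2\hat s_i(t)$ of $\E{\Psi_{i,t}}$, hence at distance at least $\epsilon-2\hat s_i(t)$ from $\theta$. Since $\hat\sigma_{i,t}\leq M_{i,t}$, the quantity $\hat s_i(t)$ is bounded by a deterministic sequence tending to zero. Every point of $K_0$ is within $2/\log n$ of $\theta$, so $I_i\cap K_0=\emptyset$ once $n$ exceeds a deterministic threshold.

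Take $n\geq j$ beyond these finitely many thresholds. By induction, $\theta\in K_i$ for every $i\leq j$, and $K_j=K_{j-1}\cap I_j$. Hence $T_n\in K_n\subset I_j$. The interval $I_j$ contains $\theta$, and its length is at most the right side of (\ref{eq:balancing}).
\end{proof}

For importance sampling, fix once and for all an enumeration $(\varphi_j,A_j,B_j)_{j\geq1}$ of the triples made of a rational pair and a positive integer. Let $\gamma_j=m(A_j)$, let $\psi_{j,t}$ be the function (\ref{eq:psi}) for the $j$th pair, and choose
\begin{equation} \label{eq:choices}
M_{j,t}=t^{2-\gamma_j}, \qquad \Psi_{j,t}=[F\psi_{j,t}(W)]_{M_{j,t}}, \qquad b_j(t)=B_j\,t^{-\gamma_j}.
\end{equation}

\begin{theorem} \label{thm:upper}
Let $T_n$ be the estimator defined by (\ref{eq:choices}). If (\ref{eq:moments}) holds and $Z$ continues to a surface $R$, then $\E{(T_n-\theta)^2}=O(n^{-\gamma_0})$ for every $0<\gamma_0<\omega(R)$.
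\end{theorem}

\begin{proof}
By H\"older's inequality, $\E{|Y|^{1+\kappa}}<\infty$ for some $\kappa>0$. Take the pair $(\varphi,A)$ given by Proposition \ref{prop:exist}, with $\gamma=m(A)>\gamma_0$, and let $G$ and $V$ be as in Proposition \ref{prop:disc}. Choose $j$ with $(\varphi_j,A_j)=(\varphi,A)$ and $B_j\geq\|G\|_\infty+V$. Since $|y-[y]_M|\leq y^2/M$, the bounds (\ref{eq:biasvar}) give
\begin{equation*}
|\E{\Psi_{j,t}}-\theta|\leq\|G\|_\infty t^{-\gamma}+\frac{Vt^{2-2\gamma}}{t^{2-\gamma}}\leq b_j(t),
\end{equation*}
so $j$ is valid. Now let $t=\lceil\sqrt n\,\rceil$. Then $b_j(t)^2\leq B_j^2n^{-\gamma}$, $\E{\hat\sigma_{j,t}^2}\leq\E{\Psi_{j,t}^2}\leq4Vn^{1-\gamma}$ and $M_{j,t}\leq4n^{1-\gamma/2}$. Therefore
\begin{equation*}
\E{(b_j(t)+\hat s_j(t))^2}=O\big(n^{-\gamma}(\log n)^4\big).
\end{equation*}
This bounds the contribution of the event (\ref{eq:balancing}) to the mean squared error. Its complement has probability smaller than any power of $n$, and $|T_n|\leq n^{1/4}+1/\log n$ always, so the complement contributes $o(1/n)$.
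\end{proof}

The next result shows that the exponent cannot be improved. Call a surface $R$ \emph{regular} if its copy of $S$ extends to a copy of the half-plane $\{\Re z<\alpha\}$, and complex conjugation on this half-plane extends to an antiholomorphic involution $\iota$ of $R$ with $\xi\circ\iota=\bar\xi$. If $W$ is bounded away from zero, then $Z$ is holomorphic on the half-plane and $Z(\bar z)=\overline{Z(z)}$, so its Riemann surface is regular. Let $\mathcal{P}(R)$ be the convex set of laws of $(F,W)$ that satisfy (\ref{eq:moments}) and whose transform continues to $R$.

\begin{theorem} \label{thm:lower}
Let $R$ be a regular surface and $T_n'$ any sequence of estimators. For every $P\in\mathcal{P}(R)$ and $\epsilon\in(0,1]$ there is $Q\in\mathcal{P}(R)$, under which $F=1$ and $W\geq1$, with the following property. If the data have law $(1-\epsilon)P+\epsilon Q$, then for every $\gamma>\omega(R)$,
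\begin{equation*}
\Pr{|T_n'-\theta|>n^{-\gamma/2}}>1/3 \qquad\text{for infinitely many } n.
\end{equation*}
\end{theorem}

\begin{proof}
Write $\omega=\omega(R)$, and let $\rho(\ell)$ be the probability density on $(0,\infty)$ proportional to $(1+\ell)e^{-\alpha\ell}$. Let $\mathcal{V}$ be the space of real $v\in L^\infty(0,\infty)$ such that $\int v\rho=0$ and
\begin{equation*}
Z_v(z)=\int_0^\infty e^{z\ell}v(\ell)\rho(\ell)\,d\ell, \qquad \Re z<\alpha,
\end{equation*}
extends holomorphically to $R$. With the norms $\|v\|_\infty+\max_K|Z_v|$, for compact $K\subset R$, this is a Fr\'echet space. For $\|v\|_\infty<1/2$, let $Q_v$ be the law under which $F=1$ and $\log W$ has density $(1+v)\rho$. Its transform is a rational function plus $Z_v$, so $Q_v\in\mathcal{P}(R)$.

The main task is to construct $v_n\in\mathcal{V}$ such that, for some $c>0$ and all large $n$,
\begin{equation} \label{eq:perturbation}
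v_n\to0 \text{ in }\mathcal{V}, \qquad n\int v_n^2\rho\to0, \qquad |Z_{v_n}(1)|\geq\frac{c\,n^{-\omega/2}}{(\log n)^2}.
\end{equation}
If $\omega=1$, take $v_n=v_*/(\sqrt n\log n)$, where $v_*$ is bounded and compactly supported, $\int v_*\rho=0$ and $Z_{v_*}(1)\neq0$. In steps (i) and (ii), assume $\omega<1$ and let $\lambda=\frac12\log n\geq2$. Constants do not depend on $n$.

\medskip

(i) First, construct a holomorphic function whose modulus is at most about $e^{-\lambda h}$. This uses the following case of the extension theorem of \cite{ohsawa}.

\begin{cited}[Ohsawa--Takegoshi]
Let $R$ be a connected Riemann surface, $\xi:R\to\C$ locally biholomorphic, $\mu$ the pullback of Lebesgue measure by $\xi$, $u$ a bounded subharmonic function on $R$ and $x_0\in R$. There is a holomorphic function $G$ on $R$ with $G(x_0)=e^{u(x_0)}$ and
\begin{equation*}
\int_R\frac{|G|^2e^{-2u}}{(1+|\xi-\xi(x_0)|^2)^2}\,d\mu\leq C_0,
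\end{equation*}
where $C_0$ is an absolute constant.
\end{cited}

This is their theorem for the Stein manifold $R$ and the zero set of $\xi-\xi(x_0)$, with prescribed value zero at the points of that set other than $x_0$. Apply it with $u=-\lambda h$ and $x_0=1$, so $G(1)=e^{-\lambda\omega}$. The weight and the measure are invariant under $\iota$. Replacing $G$ by $(G+\overline{G\circ\iota})/2$, one may therefore assume $G(\bar z)=\overline{G(z)}$ on the half-plane.

Since $h\geq0$, the sub-mean value inequality for $|G|^2$ shows that $G$ is bounded on each compact subset of $R$, uniformly in $\lambda$. On a disc $D$ in the half-plane, with center $z$ and radius $r\leq1$, the same inequality gives
\begin{equation*}
|G(z)|\leq Cr^{-1}(1+|z|)^2\exp\big(-\lambda\inf\nolimits_Dh\big).
\end{equation*}
On the half-plane, gambler's ruin gives $h(z)\geq\min(1,2-2\Re z/\alpha)$. Choosing $r=\alpha-\Re z$ and $r=1/\lambda$, respectively,
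\begin{align}
|G(z)|&\leq C(1+|z|)^2/(\alpha-\Re z) &&\text{if } \alpha-1\leq\Re z<\alpha, \label{eq:right}\\
|G(z)|&\leq C(1+|z|)^2\lambda e^{-\lambda} &&\text{if } \Re z\leq\alpha/2. \label{eq:left}
\end{align}

\medskip

(ii) Next, turn $G$ into a perturbation. Let $\Phi=Ge^{\xi^2-1}$, which is holomorphic on $R$ with $\Phi(1)=e^{-\lambda\omega}$. In the half-plane it decays like a Gaussian along vertical lines. For $\ell\in\R$, define
\begin{equation*}
\delta(\ell)=\frac{1}{2\pi}\int_\R\Phi(x+iy)\,e^{-(x+iy)\ell}\,dy.
\end{equation*}
This is real, and by Cauchy's theorem it does not depend on $x<\alpha$. Use (\ref{eq:right}) with $x=\alpha-1/(1+\ell)$, then (\ref{eq:left}), and then (\ref{eq:left}) with Plancherel's identity at $x=\alpha/2$, to obtain
\begin{align}
|\delta(\ell)|&\leq C\rho(\ell) &&\text{for } \ell>0, \label{eq:d1}\\
|\delta(\ell)|&\leq C_x\lambda e^{-\lambda}e^{-x\ell} &&\text{for } \ell\in\R,\ x\leq\alpha/2, \label{eq:d2}\\
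\int_\R\delta(\ell)^2e^{\alpha\ell}\,d\ell&\leq C\lambda^2e^{-2\lambda}. \label{eq:d3}
\end{align}
By Fourier inversion, $\Phi(z)=\int_\R e^{z\ell}\delta(\ell)\,d\ell$ for $\Re z<\alpha$. Put $\bar\delta=\int_0^\infty\delta$, which is $O(\lambda e^{-\lambda})$ by (\ref{eq:d2}), and define
\begin{equation*}
v_n=\frac{\delta-\bar\delta\,\mathbf{1}_{(0,1)}}{\lambda^2\rho}\ \text{ on }(0,\infty), \qquad J(z)=\int_{-\infty}^0e^{z\ell}\delta(\ell)\,d\ell+\bar\delta\int_0^1e^{z\ell}\,d\ell.
\end{equation*}
Since $x$ in (\ref{eq:d2}) can be arbitrarily negative, $J$ is entire and is $O(\lambda e^{-\lambda})$ on compact sets. Now $\int v_n\rho=0$ and $Z_{v_n}=\lambda^{-2}(\Phi-J\circ\xi)$, so $v_n\in\mathcal{V}$. By (\ref{eq:d1}) and the bound for $G$ on compact sets, each of the norms defining $\mathcal{V}$ is $O(\lambda^{-2})$ at $v_n$. By (\ref{eq:d3}), $n\int v_n^2\rho=O(\lambda^{-2})$. Finally,
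\begin{equation*}
Z_{v_n}(1)=\lambda^{-2}\big(e^{-\lambda\omega}+O(\lambda e^{-\lambda})\big).
\end{equation*}
As $\omega<1$, this proves (\ref{eq:perturbation}).

\medskip

(iii) It remains to find a single law that is hard for infinitely many $n$. The open set $\mathcal{U}=\{v\in\mathcal{V}:\|v\|_\infty<1/2\}$ is a Baire space. For $v\in\mathcal{U}$, let $P_v=(1-\epsilon)P+\epsilon Q_v$, let $\theta_v$ be the mean of $FW$ under $P_v$, and define
\begin{equation*}
\mathcal{C}_{\gamma,N}=\big\{v\in\mathcal{U} \ : \ P_v^{\otimes n}[\,|T_n'-\theta_v|\leq n^{-\gamma/2}\,]\geq2/3 \ \text{ for all } n\geq N\big\}.
\end{equation*}
This set is closed in $\mathcal{U}$, because $P_v$ is continuous in total variation, $\theta_v$ is continuous, and both inequalities are non-strict.

For $\gamma>\omega$ it has empty interior. Indeed, if $v$ were an interior point, then $v+v_n\in\mathcal{C}_{\gamma,N}$ for large $n$. By convexity of the $\chi^2$ divergence,
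\begin{equation*}
\chi^2(P_{v+v_n}\,\|\,P_v)\leq\chi^2(Q_{v+v_n}\,\|\,Q_v)\leq2\int v_n^2\rho=o(1/n),
\end{equation*}
so the total variation distance between the $n$-fold products tends to zero. On the other hand, $|\theta_{v+v_n}-\theta_v|=\epsilon|Z_{v_n}(1)|>2n^{-\gamma/2}$ for large $n$. Two disjoint events would then each have probability at least $2/3-o(1)$ under $P_v^{\otimes n}$, a contradiction.

By Baire's theorem, some $v\in\mathcal{U}$ lies outside $\mathcal{C}_{\gamma,N}$ for all $N$ and all rational $\gamma>\omega$. Taking $Q=Q_v$ proves the theorem.
\end{proof}

Every such $Q$ comes from an importance sampling problem: take $q$ uniform on $(0,1)$, and let the unnormalized target be the quantile function of $W$.

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Parts (i) and (iii) follow from Theorems \ref{thm:upper} and \ref{thm:lower} applied to the Riemann surface of $Z$. For (ii), the case $\alpha=2$ is immediate, since the path enters $S_0$ at once. For $\alpha<2$, the path leaves $\{\alpha/2<\Re z<\alpha\}$ through its left side with probability $2-2/\alpha$, and then enters $S_0$. If $Z$ extends across no point of the right side, the continuation stops on all other paths, so $\omega=2-2/\alpha$. If $Z$ extends to a disc centered on the right side, the path exits inside that disc with positive probability. Since $h>0$ everywhere by the minimum principle, the strong Markov property gives $\omega>2-2/\alpha$.
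\end{proof}

\section{Algorithm and Practical Considerations} \label{sec:algorithm}

Algorithm \ref{alg:main} summarizes the estimator. It evaluates $n^3$ one-dimensional integrals, whatever the dimension of $\mathcal{X}$, and it never estimates $\alpha$ or locates a singularity.

\begin{algorithm}
\caption{Balanced continuation}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{balanced\_continuation}{$\{(F_i,W_i)\}_{i=1}^n$}
\State $K\leftarrow$ the interval of radius $1/\log n$ around $\frac1n\sum_{i=1}^n[F_iW_i]_{n^{1/4}}$
\For{$j=1,\ldots,n$}
\State Compute $I_j$ from (\ref{eq:psi}), (\ref{eq:intervals}) and (\ref{eq:choices})
\If{$K\cap I_j\neq\emptyset$} $K\leftarrow K\cap I_j$
\EndIf
\EndFor
\State \textbf{Return} the midpoint of $K$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The guarantee for this algorithm is asymptotic. The sample size at which it takes effect depends on the law and on the enumeration, and may be very large. Some dependence on the law is unavoidable: mixing in a remote atom of tiny mass can move $\theta$ arbitrarily far without being noticed, and the mixture stays in $\mathcal{P}(R)$. No claim is made here about performance at moderate $n$, or about problems whose variance is finite but huge, such as counting self-avoiding walks on a fixed grid.

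When $Z$ is known to continue holomorphically to a given surface, no search is needed. The pair built in Proposition \ref{prop:exist} depends only on the surface and on $\gamma_0$. The estimator (\ref{eq:finite}) is then a plain average of transformed weights, and its bound holds for every $n$, uniformly over the laws with given bounds on $\|G\|_\infty$ and $V$. Subsection \ref{subsec:logistic} gives an explicit disc.

If $p$ is known only up to a constant, the method can be run with the unnormalized weights, once with $F=f(X)$ and once with $F=1$. The ratio of the two outputs has error at most $n^{-\omega/2+o(1)}$ in probability, where $\omega$ is the smaller of the two exponents.

\section{Examples} \label{sec:examples}

To apply Theorem \ref{thm:upper}, it is enough to exhibit one surface to which $Z$ continues. For instance, suppose $F=1$ and $\Pr{W>w}=cw^{-\alpha}+O(w^{-\beta})$ with $\beta>\alpha$, a second-order condition of the kind used in \cite{peng}. Then $Z(z)=\int_0^\infty zw^{z-1}\Pr{W>w}\,dw$ is meromorphic on $\{0<\Re z<\beta\}$, and gambler's ruin gives $\omega\geq(2\beta-2)/(2\beta-\alpha)$. Importance weights often fail this condition, because their tails carry logarithmic factors. The following criterion covers many such cases. Throughout this section, (\ref{eq:moments}) is assumed.

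\begin{proposition} \label{prop:recurrent}
Suppose a surface $R$ admits a holomorphic covering map, with finitely many sheets, onto the complement of a closed countable subset of $\C$. Then $\omega(R)=1$.
\end{proposition}

\begin{proof}
The sum of $h$ over the fibers of the covering is a bounded superharmonic function on the base. Brownian motion is recurrent there, so the sum is constant. Locally it is a finite sum of superharmonic functions, each of which must then be harmonic. Thus $h$ is harmonic on $R$. It attains its maximum value $1$ on $S_0$, so $h\equiv1$.
\end{proof}

\subsection{Synthetic and Gaussian Examples}

Consider the four examples of \cite{orenstein}, with $F=1$, $W=Y$, and the parameter $\tau$ large enough that $\alpha<2$. Direct integration gives the following transforms, up to factors of the form $c_1c_2^z$ with $c_1,c_2>0$.
\begin{itemize}
\item Beta: $f(x)=(x(1-x))^{-1/2}$, $p=\mathrm{Unif}[0,1]$ and $q=\mathrm{Beta}(\tau,\tau)$. Here $\alpha=2\tau/(2\tau-1)$, and $Z$ is $\Gamma(\tau(1-z/\alpha))^2/\Gamma(2\tau(1-z/\alpha))$.
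\item Chi squared: $f=1$, $p=\chi^2_{50}$ and $q=\chi^2_\tau$. Here $\alpha=\tau/(\tau-50)$, and $Z$ is $\Gamma(\tau(1-z/\alpha)/2)$.
\item Exponential: $f(x)=x$, with $p$ and $q$ exponential of means $\tau$ and $1$. Here $\alpha=\tau/(\tau-1)$, and $Z$ is $\Gamma(z+1)(1-z/\alpha)^{-z-1}$.
\item Normal: $f(x)=x^2$, $p=N(0,1)$ and $q=N(0,(1+\tau)^{-1})$. Here $\alpha=(1+\tau)/\tau$, and $Z$ is $\Gamma(z+1/2)(1-z/\alpha)^{-z-1/2}$.
\end{itemize}
The first two are meromorphic on $\C$. The last two branch at $\alpha$, and continue to the surface $R=\C$ with $\xi(u)=\alpha(1-e^u)$. By Proposition \ref{prop:recurrent}, $\omega=1$ in all four cases.

Now let $p$ and $q$ be Gaussian densities on $\R^d$, with arbitrary means and with precision matrices $\Lambda_1$ and $\Lambda_0$. Let $F=f(X)$ for a polynomial $f$, and $W=p(X)/q(X)$. Completing the square gives
\begin{equation*}
Z(z)=\Delta(z)^{-1/2}\,r_1(z)\,e^{r_2(z)}, \qquad \Delta(z)=\det\big((1-z)\Lambda_0+z\Lambda_1\big),
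\end{equation*}
where $r_1$ and $r_2$ are rational functions whose poles are zeros of $\Delta$. So $Z$ continues to a component of $\{(z,y):y^2=\Delta(z)\neq0\}$, which covers the complement of a finite set with at most two sheets. Again $\omega=1$. This persists if $f$ and $\log p$ are changed by arbitrary bounded measurable functions on a bounded set, since, apart from a normalizing factor $c^z$, this adds an entire function to $Z$.

\subsection{Analytic Singularities}

The next family has no closed form in general, and its singularities can lie on arbitrary analytic sets. Let $\mathcal{M}$ be a compact connected real-analytic Riemannian manifold of dimension $d$. Let $g_1,\ldots,g_k$ be real-analytic functions on $\mathcal{M}$, and let $\mathcal{X}$ be the set where they are all positive.

\begin{proposition} \label{prop:analytic}
Suppose that, as functions on $\mathcal{X}$,
\begin{equation*}
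q=q_0\prod_{j=1}^kg_j^{a_j}, \qquad W=w_0\prod_{j=1}^kg_j^{b_j}, \qquad F=f_0,
\end{equation*}
where $a_j,b_j\in\R$, the functions $q_0,w_0,f_0$ are smooth on $\mathcal{M}$, and $q_0,w_0$ are positive on $\mathcal{M}$. Then $\omega=1$, so $\E{(T_n-\theta)^2}\leq n^{-1+o(1)}$.
\end{proposition}

\begin{proof}
It suffices to show that $Z$ is meromorphic on $\C$, which follows by the argument of \cite{bernstein} and \cite{atiyah}. By Hironaka's theorem in its simultaneous form (see \cite[Chapter 2]{watanabe}), each point of $\mathcal{M}$ has a neighborhood that is the image of an analytic manifold under a proper analytic map with two properties. The map is an isomorphism away from the zeros of $\prod_jg_j$. In local coordinates, its Jacobian and the pullback of each $g_j$ are monomials times non-vanishing analytic functions.

In these coordinates $\mathcal{X}$ is, up to a null set, a union of orthants. Smooth partitions of unity then express $Z(z)$, for small $z\in S$, as a finite sum of integrals
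\begin{equation*}
\int_{(0,\infty)^d}\chi(u,z)\prod_{i=1}^du_i^{c_i+c_i'z}\,du,
\end{equation*}
where $\chi$ is smooth, compactly supported in $u\in\R^d$ and entire in $z$. Integrability of $q$ gives $c_i>-1$. Integrating by parts $N$ times in each variable continues the integral meromorphically to the region where $c_i+c_i'\Re z+N>-1$ for all $i$. These regions exhaust $\C$ as $N\to\infty$.
\end{proof}

Unbounded domains are included. Under stereographic projection, $g_0(x)=(1+|x|^2)^{-1}$ is analytic on the sphere, and so is $Pg_0^{\deg P}$ for every polynomial $P$. Lebesgue measure has density proportional to $g_0^{-d}$. So $\omega=1$ whenever $q$ and $W=Y$ are products of real powers of polynomials, on the region of $\R^d$ where these polynomials are positive. This covers Dirichlet and multivariate Student targets and proposals.

\subsection{Logistic Regression} \label{subsec:logistic}

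As a last application, let $p$ be the posterior of a logistic regression with a Gaussian prior,
\begin{equation*}
p(x)\propto\exp\big(-x^\top\Lambda_1x/2\big)\prod_{k=1}^N\big(1+e^{-a_k^\top x}\big)^{-1}, \qquad x\in\R^d.
\end{equation*}
Let $q$ be Gaussian with precision $\Lambda_0$, such as a Laplace or variational approximation. Take $W=p(X)/q(X)$ and $F=f(X)$ for a polynomial $f$. Denote by $1>\mu_1\geq\cdots\geq\mu_d$ the eigenvalues of $I-\Lambda_0^{-1/2}\Lambda_1\Lambda_0^{-1/2}$. Suppose $\mu_1>1/2$, which means that the proposal is more than twice as precise as the prior in some direction. The log-likelihood grows at most linearly, so $W$ has infinite variance and (\ref{eq:moments}) holds with $\alpha=1/\mu_1$.

\begin{proposition} \label{prop:logistic}
In this setting, $\omega\geq\frac2\pi\arccos\big(\frac2\alpha-1\big)$.
\end{proposition}

\begin{proof}
For real $u$, the function $s\mapsto\log(1+e^{-su})$ extends holomorphically to $\Re s>0$, and is $O(1+|u|)$ locally uniformly in $s$. Hence
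\begin{equation*}
I(z,s)=s^d\int_{\R^d}f(sx)\exp\big\{z\log p(sx)+(1-z)\log q(sx)\big\}\,dx
\end{equation*}
is holomorphic on the open set where $|\arg s|<\pi/4$ and $\Re(s^2(1-z\mu_i))>0$ for all $i$. For fixed $z$, the admissible $s$ form a sector. A change of variables shows that $I(z,s)$ is constant along rays, so it does not depend on $s$.

If $z$ is not real, the sector is non-empty. Indeed, the numbers $1,1-z\mu_1,\ldots,1-z\mu_d$ lie on a line that misses the origin, so one rotation takes them all into the open right half-plane. If $z\in S$, then $s=1$ is admissible and $I(z,1)=Z(z)$. Thus $Z$ continues to $R=\{\Re z>0\}\setminus[\alpha,\infty)$.

The map $u\mapsto\frac\alpha2(1+\sin\frac{\pi u}{2})$ takes the strip $\{0<\Re u<1\}$ conformally onto the part of $R$ with $\Re z>\alpha/2$, and takes its left side to the line $\Re z=\alpha/2$. The preimage of $1$ is $u_0=\frac2\pi\arcsin(\frac2\alpha-1)$. By conformal invariance, $\omega(R)=1-u_0$, which is the stated value.
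\end{proof}

The slit plane $\C\setminus[\alpha,\infty)$ is a regular surface with the same exponent, so by Theorem \ref{thm:lower} nothing better follows from continuation to it alone. Table \ref{table:exponents} compares the rates.

The exponent is approached by explicit discs. Take $\sigma$ slightly below $\alpha/2$ and let $\varphi=\sigma+(\alpha-\sigma)\sin(\pi u/2)$, where $u$ maps the unit disc conformally onto the rectangle $(0,1-1/L)\times(-L,L)$ and is normalized so that $\varphi(0)=1$. Let $A$ be the preimage of the left side of the rectangle. Then (\ref{eq:finite}) holds with $G=Z\circ\varphi$, and $\gamma$ tends to the exponent of Proposition \ref{prop:logistic} as $\sigma\to\alpha/2$ and $L\to\infty$.

\begin{table}[htbp]
\caption{Exponent of $1/n$ in the mean squared error}
\begin{tabular}{lccccc}
Tail index $\alpha$ & 1.05 & 1.10 & 1.25 & 1.50 & 1.75 \\[5pt]
Oracle winsorization & 0.10 & 0.18 & 0.40 & 0.67 & 0.86 \\
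Slit plane & 0.28 & 0.39 & 0.59 & 0.78 & 0.91 \\
Surfaces of Proposition \ref{prop:recurrent} & 1 & 1 & 1 & 1 & 1 \\
\end{tabular}
\label{table:exponents}
\end{table}

\section{Conclusion}

The tail index of the weights fixes the rate of winsorized importance sampling, but it does not fix the rate attainable from the same sample. That rate is given by a harmonic measure on the Riemann surface of the Mellin transform. One estimator attains it for every law, and no estimator improves on it over the laws sharing a regular surface. Winsorization has the optimal exponent only when the line of convergence is a natural boundary. In many standard problems with infinite variance, the usual Monte Carlo rate is recovered up to a subpolynomial factor.

Three questions remain open. First, the size of that factor is not determined here, and it should depend on how fast $Z$ grows near its singularities. Second, a practical implementation would replace the enumeration of discs by a short list, or by a direct fit to the empirical transform. Third, the exponent depends on the factorization $Y=FW$, and it would be useful to know how to choose the best one.

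\begin{thebibliography}{99}
\small

\bibitem[Aizenberg, 1993]{aizenberg} Aizenberg, L. (1993). \emph{Carleman's Formulas in Complex Analysis}. Kluwer.

\bibitem[Atiyah, 1970]{atiyah} Atiyah, M.~F. (1970). Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.}, 23:145--150.

\bibitem[Audibert et al., 2009]{audibert} Audibert, J.-Y., Munos, R., and Szepesv\'ari, C. (2009). Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.}, 410:1876--1902.

\bibitem[Bernstein and Gelfand, 1969]{bernstein} Bernstein, I.~N. and Gelfand, S.~I. (1969). Meromorphic property of the functions $P^\lambda$. \emph{Funct. Anal. Appl.}, 3:68--69.

\bibitem[Block and Shetty, 2026]{block} Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

\bibitem[Brahimi et al., 2012]{brahimi} Brahimi, B., Meraghni, D., Necir, A., and Yahia, D. (2012). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. arXiv:1201.1578.

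\bibitem[Brown and Grabovsky, 2024]{brown} Brown, H.~J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem[Chatterjee and Diaconis, 2018]{chatterjee} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135.

\bibitem[Costin and Dunne, 2022]{costin} Costin, O. and Dunne, G.~V. (2022). Uniformization and constructive analytic continuation of Taylor series. \emph{Comm. Math. Phys.}, 392:863--906.

\bibitem[Cover, 1973]{cover} Cover, T.~M. (1973). On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.}, 1:862--871.

\bibitem[Dang et al., 2023]{dang} Dang, T., Lee, J.~C.~H., Song, M., and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. \emph{Advances in Neural Information Processing Systems}, 36.

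\bibitem[Dembo and Peres, 1994]{dembo} Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.}, 22:106--117.

\bibitem[Devroye et al., 2016]{devroye} Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725.

\bibitem[Doob, 1984]{doob} Doob, J.~L. (1984). \emph{Classical Potential Theory and Its Probabilistic Counterpart}. Springer.

\bibitem[Drinovec Drnov\v{s}ek and Forstneri\v{c}, 2011]{drinovec} Drinovec Drnov\v{s}ek, B. and Forstneri\v{c}, F. (2011). The Poletsky--Rosay theorem on singular complex spaces. arXiv:1104.3968.

\bibitem[Goldenshluger and Nemirovski, 1997]{goldenshluger} Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6:135--170.

\bibitem[Ionides, 2008]{ionides} Ionides, E.~L. (2008). Truncated importance sampling. \emph{J. Comput. Graph. Statist.}, 17:295--311.

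\bibitem[Lepskii, 1991]{lepskii} Lepskii, O.~V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466.

\bibitem[L\'opez R\'ios and Conduit, 2019]{lopez} L\'opez R\'ios, P. and Conduit, G.~J. (2019). A tail-regression estimator for heavy-tailed distributions of known tail indices and its application to continuum quantum Monte Carlo data. arXiv:1903.07684.

\bibitem[Ohsawa and Takegoshi, 1987]{ohsawa} Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. \emph{Math. Z.}, 195:197--204.

\bibitem[Orenstein, 2018]{orenstein} Orenstein, P. (2018). Robust importance sampling with adaptive winsorization. arXiv:1810.11130.

\bibitem[Peng, 2001]{peng} Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.}, 52:255--264.

\bibitem[Polyanskiy and Wu, 2019]{polyanskiy} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

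\bibitem[Rosay, 2003]{rosay} Rosay, J.-P. (2003). Poletsky theory of disks on holomorphic manifolds. \emph{Indiana Univ. Math. J.}, 52:157--169.

\bibitem[Trefethen, 2020]{trefethen} Trefethen, L.~N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60:901--915.

\bibitem[van Parys and Zwart, 2026]{vanparys} van Parys, B.~P.~G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

\bibitem[Vehtari et al., 2024]{vehtari} Vehtari, A., Simpson, D., Gelman, A., Yao, Y., and Gabry, J. (2024). Pareto smoothed importance sampling. \emph{J. Mach. Learn. Res.}, 25(72):1--58.

\bibitem[Watanabe, 2009]{watanabe} Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

\end{thebibliography}

\end{document}
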